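# Variable Screening beyond the Conditional Mean: A Statistical Query Dichotomy, and the Threshold Degree of Random Boolean Functions

Claude

*Autonomous unpublished manuscript*

*Abstract:* Screening methods for the conditional mean are often extended to quantiles and other robust targets, in order to accommodate heterogeneous errors. We show that the change of target changes the cost of screening. Let the $p$ predictors be independent and uniform on $q$ levels. Let a location functional of the response, defined by a monotone score of at most linear growth, be a function of $s$ predictors, with values drawn independently and uniformly from $[0,1]$. For the mean, all active predictors are almost surely marginally active. For every other such functional, with high probability for fixed $q$ and large $s$, some nearly homoscedastic error law makes the response independent of every set of $(1-1/q)s-O(\sqrt{s\log s})$ predictors. In the statistical query model, sure screening under the worst error law then costs $p^{(1-1/q)s+O(\sqrt{s\log s})}$ queries. For binary predictors and a binary response, we determine the query exponent of every conditional median function, and show that it is exactly $s/2$ for almost all of them when $s$ is even and large. The last step proves the conjecture of Wang and Williams and of Aspnes, Beigel, Furst and Rudich on the threshold degree of a random Boolean function.

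## 1. Introduction

Variable screening reduces an ultrahigh-dimensional regression to a short list of predictors. Fan and Lv (2008) asked that the list contain every active predictor, and called this the *sure screening property*. Model-free methods with this property have been built on distance correlation (Li et al., 2012), martingale difference correlation (Shao and Zhang, 2014) and marginal quantile regression (He et al., 2013). Their guarantees assume that each active predictor has a marginal signal.

Conditional screening (Barut et al., 2016) is designed for predictors that are only jointly active. Fang et al. (2022) proposed a model-free version based on the conditional martingale difference divergence (CMD), and extended it from means to quantiles for heterogeneous data. They noted that a small conditional set may not suffice, and left the choice of its cardinality open.

Learning theory gives an encouraging answer for the mean. In a typical regression function every active predictor has a main effect (Blum and Langley, 1997). A small random perturbation of a product design also creates main effects (Kalai et al., 2009; Cornacchia et al., 2025). For the exceptional functions, the cost of screening is described by the leap complexity (Abbe et al., 2023; Joshi et al., 2024).

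Two questions remain. The leap complexity is defined for a given mean function or a given joint law, whereas a quantile model leaves the error law free to vary with the predictors. What does screening cost in such a model? And are the expensive regression functions still exceptional?

We answer these questions for independent uniform categorical predictors. First, we prove a dichotomy among location functionals defined by monotone scores of at most linear growth. For a typical regression function, the mean needs no conditional set. Every other functional, including quantiles, expectiles and Huber's functional, needs one that contains about a fraction $1-1/q$ of the active predictors. This is forced by a vanishing amount of heterogeneity, chosen after the regression function. Second, for quantiles and Huber's functional, strong main effects do not prevent the phenomenon, if a bounded amount of heterogeneity is allowed. Third, for binary data we find the exact query exponent, both for each function and for almost all functions. Our computational lower bounds are in the statistical query model of Kearns (1998).

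The third result depends on the least degree of a polynomial whose sign is a random Boolean function of $s$ variables. Wang and Williams (1991) and Aspnes et al. (1994) conjectured that it is $\lfloor s/2\rfloor$ or $\lceil s/2\rceil$. The lower bound is known (Anthony, 1995). The best upper bound we know of is $s/2+O(\sqrt{s\log s})$ (O'Donnell and Servedio, 2008). We prove the conjectured upper bound.

The closest earlier hardness results concern halfspaces with Massart noise. Chen et al. (2020) used such noise to imitate a change of design, and Diakonikolas et al. (2022) used duality with sign-matching polynomials. Our Theorem 5 combines that duality with the leap complexity.

Section 2 presents the model and shows how active predictors can be hidden. Section 3 gives the screening guarantees, the dichotomy and the results for binary data. Section 4 contains examples, and Section 5 concludes. All proofs are in the Appendix.

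## 2. General methodology

**Notations.** The predictors $X_1,\dots,X_p$ are independent and uniform on $\mathbb Z_q$, with $q\ge2$. The active indices form an ordered set $S$ of size $s\ge2$. Put $\Omega=\mathbb Z_q^s$ and $N=q^s$. For a vector $a$ over $\mathbb Z_q$, let $\chi_a(x)=\exp(2\pi i\langle a,x\rangle/q)$. The *order* $|a|$ is the size of the support $\operatorname{supp}(a)$. Inner products and $L^1$ and $L^2$ norms of functions use the uniform probability measure. Define

$$\alpha_k=P\{\mathrm{Bin}(s,1-1/q)\le k\},\qquad \beta_k=P\{\mathrm{Bin}(s-1,1-1/q)\ge k\},$$

$$\Delta_k=\sqrt{2\alpha_k\log(4N)},\qquad \Delta_k'=\sqrt{2\beta_k\log(4N)}.$$

When $q=2$ we also code the levels as $\pm1$. Characters are then monomials, and order is degree.

### 2.1 Hidden Predictors

**A motivating example.** Let $Y$ and the predictors take the values $\pm1$. Let $s\ge3$, and let $m$ count the $+1$'s among $X_1,\dots,X_s$. Suppose that

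$$E(Y\mid \boldsymbol X)=\frac12\Big(\frac{m}{s-1}X_1\cdots X_s-1\Big).$$

This is positive when $m=s$ and negative otherwise. The conditional median is therefore monotone, with a main effect for each of $X_1,\dots,X_s$. Yet the right side contains only monomials of degrees $0$, $s-1$ and $s$. So $Y$ is independent of any $s-2$ predictors.

**Definition 1.** The active predictors are *hidden to order $k$* if $Y$ is independent of $\boldsymbol X_A$ for every $A\subseteq\{1,\dots,p\}$ with $|A|\le k$.

In that case, fix a conditional set $T$ with $|T|<k$. Every statistic computed from the observations of $(Y,X_j,\boldsymbol X_T)$ has the same law for active and inactive $j\notin T$. In particular, the CMD of any square-integrable transform of $Y$ is zero.

A *score* is a nondecreasing function $\psi$ that takes both signs and satisfies $\sup_u|\psi(u)|/(1+|u|)<\infty$. For $f:\Omega\to[0,1]$, we consider the model

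$$Y=f(\boldsymbol X_S)+\epsilon,\qquad E\{\psi(\epsilon)\mid\boldsymbol X\}=0. \tag{2.1}$$

Affine scores give mean regression, and $\psi(u)=\tau-1(u<0)$ gives quantile regression. The law of $\epsilon$ may depend on all $p$ predictors. We call $f$ *uniformly random* if its $N$ values are independent and uniform on $[0,1]$.

**Theorem 1.** *Let $\psi$ be a score that is not affine. Let $\varphi$ be a positive density with finite variance such that $\log\varphi$ is Lipschitz and $\int\psi\varphi=0$. There is a constant $C=C(\psi,\varphi)$ for which the following holds. Let $f$ be uniformly random, $1\le k<s$ and $0<\delta\le1/2$. With probability at least $1-C\Delta_k/\delta$, there is an error law, depending only on $\boldsymbol X_S$, such that:*

*(a) model (2.1) holds;*

*(b) the conditional density of $\epsilon$ lies between $(1-\delta)\varphi$ and $(1+\delta)\varphi$;*

*(c) the active predictors are hidden to order $k$.*

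**Remark 1.** A suitably shifted logistic density can always serve as $\varphi$. Fix $q$ and $b>0$, and let $k\le(1-1/q-b)s$. Hoeffding's inequality gives $\alpha_k\le e^{-2b^2s}$, so we may take $\delta=e^{-b^2s/2}$. Exponentially small heterogeneity is therefore enough.

### 2.2 Regression Functions with Strong Main Effects

A uniformly random function has small main effects. For robust scores, large ones can be hidden too. We use the following conditions, for constants $\gamma,M>0$.

**(A1)** $|E\{\psi(\epsilon+t)\mid\boldsymbol X\}|\ge\gamma|t|$ for all $|t|\le1$.

**(A2)** $E\{\psi(\epsilon+t)^2\mid\boldsymbol X\}\le M^2$ for all $|t|\le1$.

Condition (A1) identifies $f$. For quantiles it follows from a lower bound on the error density on $[-1,1]$.

**Theorem 2.** *Let the score $\psi$ be constant on $(-\infty,-K]$ and on $[K,\infty)$, for some $K>0$. Let $f_0:\Omega\to[0,1]$ be arbitrary. Obtain $f$ by replacing each value of $f_0$, independently with probability $\rho\in(0,1]$, by an independent uniform value in $[0,1]$. Let $1\le k<s$. With probability at least $1-C\Delta_k/\rho^2$, there is an error law, depending only on $\boldsymbol X_S$, that hides the active predictors to order $k$. This law has conditional density at most $1$, and satisfies (2.1), (A2) with $M=\sup|\psi|$, and (A1) with $\gamma=c\rho$. Here $C$ is absolute and $c>0$ depends only on $\psi$.*

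## 3. Variable Screening

### 3.1 Sure Screening Property

Put $V=\psi(Y-1/2)$ and $\theta_a=E\{V\chi_a(\boldsymbol X)\}$. These coefficients make up the CMD. With counting measure on the grid frequencies as the weight, the squared CMD of $V$ and $X_j$ given $\boldsymbol X_T$ is the sum of $|\theta_a|^2$ over $j\in\operatorname{supp}(a)\subseteq T\cup\{j\}$.

**Theorem 3.** *Let $f$ be uniformly random.*

*(a) Let $\psi$ be affine with slope $b$, and let $0<\delta<1$. With probability at least $1-\delta$, the following holds under every error law satisfying (2.1). Each $j\in S$ has an $a$ with $\operatorname{supp}(a)=\{j\}$ and $|\theta_a|\ge b\delta/(4s\sqrt{qN})$.*

*(b) Let $\psi$ be any score, and let $1\le k\le s$. With probability at least $1-s(64\Delta_k'+32q/N)$, the following holds under every error law satisfying (2.1), (A1) and (A2). Each $j\in S$ has an $a$ with $j\in\operatorname{supp}(a)\subseteq S$, $|a|\le k$ and $|\theta_a|\ge\gamma/(192\sqrt{qN})$.*

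Both parts imply the following condition, with $k=1$ in part (a).

**(A3)** For every $T\subsetneq S$ there is an $a$ supported in $S$ with $1\le|\operatorname{supp}(a)\setminus T|\le k$ and $|\theta_a|\ge\eta$.

Under (A3), the standard search behind the leap complexity succeeds.

> **Algorithm 1.**
>
> **Input:** $k$, $s$, $\eta$ and the data. Start with $T=\emptyset$.
>
> 1. Compute an estimate $\hat\theta_a$, if not already available, for each $a$ with $|a|\le s$ and $1\le|\operatorname{supp}(a)\setminus T|\le k$.
> 2. Add to $T$ the support of each such $a$ with $|\hat\theta_a|\ge\eta/2$.
> 3. Repeat until $T$ does not change.
>
> **Output:** $\hat S=T$.

**Proposition 1.** *Assume (A3) and $EV^2\le M^2$. If every estimate has error at most $\eta/4$, then $S\subseteq\hat S$ and $|\hat S|\le d:=16sM^2/\eta^2$, and at most $q^s(d+1)^sp^k$ coefficients are estimated. Median-of-means estimates from $n\ge CM^2\eta^{-2}s\log(pq)$ independent observations have this accuracy with probability at least $1-1/p$, where $C$ is absolute.*

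### 3.2 A Dichotomy for the Cost of Screening

A *statistical query* of tolerance $\zeta$ is a function $\phi(\boldsymbol X,Y)$ with values in $[-1,1]$. It is answered by any number within $\zeta$ of $E\phi$. Queries may be adaptive and may involve all predictors. A sample average has accuracy about $n^{-1/2}$, so tolerance $p^{-o(1)}$ corresponds to the ultrahigh-dimensional regime $n=p^{o(1)}$.

**Definition 2.** The *screening exponent* $\mathrm{ex}_\psi(f)$ is the infimum of the numbers $t$ with the following property. For all $\gamma,M>0$, as $p\to\infty$, some procedure asks $O(p^t)$ queries of tolerance $p^{-o(1)}$, returns $o(p)$ indices, and retains all of $S$ with probability at least $1/2$. It must do so for every $S$, every error law satisfying (2.1), (A1) and (A2), and all admissible answers. The procedure may be randomized and may know $f,\psi,\gamma$ and $M$.

The next bound is the usual second-moment argument; see Joshi et al. (2024).

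**Proposition 2.** *Let $Y$, with values in any measurable space, depend on $\boldsymbol X$ through a fixed conditional law given $\boldsymbol X_S$ that hides the active predictors to order $k\ge0$. Draw $S$ uniformly. For any procedure that asks $Q$ queries of tolerance $\zeta$ and returns a set $\hat S$ of at most $d$ indices, there are admissible answers under which*

$$P(\hat S\cap S\ne\emptyset)\le\frac{sd}{p}+\frac{QN}{\zeta^2}\Big(\frac sp\Big)^{k+1}.$$

We now state the main result.

**Theorem 4.** *Let $\psi$ be a score, and let $f$ be uniformly random.*

*(a) If $\psi$ is affine, then $\mathrm{ex}_\psi(f)=1$ almost surely.*

*(b) If $\psi$ is not affine and $q$ is fixed, then with probability tending to one as $s\to\infty$,*

$$\big|\mathrm{ex}_\psi(f)-(1-1/q)s\big|\le2\sqrt{s\log s}+1.$$

*(c) If $\psi$ is not affine and $s$ is fixed, then $\mathrm{ex}_\psi(f)=s$ with probability tending to one as $q\to\infty$.*

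**Remark 2.** The difference is computational. With $\gamma$, $M$ and the confidence level fixed, Theorem 3 and Proposition 1 give sure screening from $qN s^{O(1)}\log(pq)$ observations in all three cases. Outside the query model, fast matrix multiplication can lower exponents of this kind by a constant factor (Valiant, 2015).

### 3.3 Exact Exponents for a Binary Response

Let the predictors, $Y$ and $f$ take the values $\pm1$. In place of (2.1), (A1) and (A2), assume

$$f(\boldsymbol X_S)\,E(Y\mid\boldsymbol X)\ge\gamma>0. \tag{3.1}$$

Thus $f$ is the conditional median, or Bayes classifier. Define $\mathrm{ex}(f)$ as in Definition 2 under (3.1), and use $V=Y$ in Algorithm 1.

For a Boolean function $g$, let $\mathrm{wd}(g)$ be the least degree of a nonzero multilinear polynomial $U$ with mean zero and $gU\ge0$ everywhere. It is infinite exactly when $g$ is constant. Let $f_{T,z}$ be the function obtained from $f$ by fixing the coordinates in $T$ at $z$.

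**Theorem 5.** *If $f$ depends on all $s$ coordinates, then*

$$\mathrm{ex}(f)=\max_{T\subsetneq\{1,\dots,s\}}\ \min_{z\in\{\pm1\}^T}\mathrm{wd}(f_{T,z}).$$

**Theorem 6.** *Let $f$ be uniform among all Boolean functions of $s$ variables.*

*(a) For all sufficiently large $s$, with probability at least $1-e^{-\sqrt s}$, there is a polynomial $U$ of degree at most $\lceil s/2\rceil$ and mean zero such that $fU>0$ everywhere.*

*(b) With probability tending to one, $\lfloor s/2\rfloor\le\mathrm{ex}(f)\le\lceil s/2\rceil$.*

**Remark 3.** Part (a) contains the conjectured upper bound on the threshold degree. We reduce it to erasure decoding of Reed–Muller codes at a distance of order $s^{-1/2}$ from capacity. We then use the sharp-threshold method of Kudekar et al. (2017). The passage from bit error to block error through supports of subcodes follows an idea of Pfister et al. (2025). Baldi and Vershynin (2019) earlier applied techniques from Reed–Muller coding to count threshold functions of low degree.

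## 4. Examples

**Example 1 (Three-level predictors).** Let $q=3$. For a typical $f$ and large $s$, least squares has exponent $1$. Huber's score with any fixed cutoff, however large, has exponent $2s/3+o(s)$. So does every fixed expectile other than the mean.

**Example 2 (A nearly linear median).** Let $q=2$, $f_0(x)=(x_1+\dots+x_5)/5$ and $\rho=0.01$. Then $f$ agrees with a linear model in about 99% of the cells. For large $s$, Theorem 2 gives, with high probability, a response with conditional median $f$ that is independent of any $\lfloor0.4s\rfloor$ predictors. These may include $X_1,\dots,X_5$. The constant in (A1) does not depend on $s$.

**Example 3 (Continuous predictors).** Let the predictors be independent and uniform on $[0,1]$, and let $f$ be a uniformly random step function on a grid of mesh $1/q$. Positions within cells are independent of the cells, so Theorem 1 applies. For fixed $s$ and a fine grid, with high probability some response has conditional quantile $f$ and is independent of any $s-1$ predictors.

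## 5. Conclusion

For typical regression functions on independent uniform categorical predictors, the mean is the only functional in our class for which marginal screening succeeds under all admissible error laws. The others need a conditional set containing about $(1-1/q)s$ active predictors, and statistical queries cannot avoid the search for it.

The lower bounds take the worst error law for the given $f$, and do not say that a randomly chosen error law is hard. In Theorems 5 and 6 the margin $\gamma$ of the hard law does not depend on $p$, but it depends on $f$ and may be very small. It remains open to find the second-order term in Theorem 4(b), and to obtain the lower bounds from a standard hardness assumption outside the query model.

# Appendix

## A. Two Lemmas on Random Multipliers

The first lemma uses the argument of Talagrand (1990).

**Lemma 1.** *Let $m\le s$. Let $\mathcal H$ be the space of real functions on $\mathbb Z_q^m$ in the span of the characters whose orders lie in a given set. Let $\Pi$ be the orthogonal projection onto $\mathcal H$. Suppose that $\dim\mathcal H\le\alpha q^m$, and put $\Delta=\sqrt{2\alpha\log(4N)}$. Let the pairs $(\xi_1(x),\xi_2(x))\in[-1,1]^2$ be independent over $x$. Then*

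$$E\|\Pi(\xi_1-E\xi_1)\|_\infty\le\Delta, \tag{A.1}$$

$$E\sup\big\{E\|\xi_1U+\xi_2W\|_1-\|\xi_1U+\xi_2W\|_1\big\}\le2\Delta, \tag{A.2}$$

*where the supremum is over $U,W\in\mathcal H$ with $\|U\|_1+\|W\|_1\le1$.*

*Proof.* The matrix of $\Pi$ is symmetric, idempotent and translation invariant. The squared Euclidean length of each row therefore equals the common diagonal entry, which is at most $\alpha$. By Hoeffding's lemma, each coordinate of $\Pi(\xi_1-E\xi_1)$ is sub-Gaussian with variance proxy $\alpha$. The maximum of at most $4N$ such centered variables has mean at most $\Delta$. This gives (A.1).

Let $\sigma(x)$ be independent random signs. We use the contraction principle

$$E\sup_t\sum_x\sigma(x)|t_x|\le E\sup_t\sum_x\sigma(x)t_x,$$

valid for any bounded set of vectors $t$ (Ledoux and Talagrand, 1991, proof of Theorem 4.12). Symmetrization and contraction bound the left side of (A.2) by

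$$2E\sup\{\langle\sigma\xi_1,U\rangle+\langle\sigma\xi_2,W\rangle\}\le2E\max_{i=1,2}\|\Pi(\sigma\xi_i)\|_\infty\le2\Delta.\qquad\square$$

The supremum in (A.2) is nonnegative, so Markov's inequality applies to it.

**Lemma 2.** *In the setting of Lemma 1, let $\kappa(x)\in[-1,1]$ be independent over $x$. Suppose that $E|\kappa(x)u+w|\ge c_0(|u|+|w|)$ for all $x$ and all real $u,w$, where $c_0>0$. With probability at least $1-4\Delta/c_0$, for all functions $r_1,r_2$ there is a function $v$ with*

$$\Pi v=\Pi r_1,\qquad\Pi(\kappa v)=\Pi r_2,\qquad\|v\|_\infty\le\frac2{c_0}\max_i\|r_i\|_\infty .$$

*Proof.* Apply (A.2) to $(\kappa,1)$. With the stated probability,

$$\|\kappa U+W\|_1\ge\frac{c_0}{2}(\|U\|_1+\|W\|_1)\qquad\text{for all }U,W\in\mathcal H.$$

The map $\kappa U+W\mapsto\langle r_2,U\rangle+\langle r_1,W\rangle$ is then a well-defined linear functional on a subspace of $L^1$. Its norm is at most $(2/c_0)\max_i\|r_i\|_\infty$. By the Hahn–Banach theorem it is represented by a function $v$ whose supremum norm obeys the same bound. Taking $U=0$, and then $W=0$, gives the two identities. $\square$

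## B. Proofs of Theorems 1 and 2

In this section $\Pi$ projects onto the orders $1,\dots,k$ on $\Omega$. It annihilates constants, and the lemmas apply with $\Delta=\Delta_k$.

Suppose that $Y$ has conditional density $g(y\mid\boldsymbol X_S)$ given $\boldsymbol X$, and that $\Pi g(y\mid\cdot)=0$ for every $y$. Averaging $g(y\mid\cdot)$ over all but $k$ coordinates then gives a constant. The inactive predictors are independent of $(\boldsymbol X_S,Y)$. Hence the active predictors are hidden to order $k$.

### Proof of Theorem 1

Constants depend only on $\psi$ and $\varphi$. Let $L$ be the Lipschitz constant of $\log\varphi$.

*Step 1: remove the low orders.* Put $g_0(y\mid x)=\varphi(y-f(x))$. Then

$$g_0(y\mid x)=\varphi(y)-\int_0^1\varphi'(y-a)1\{f(x)>a\}\,da .$$

We have $|\varphi'(y-a)|\le Le^L\varphi(y)$ for almost every $a\in[0,1]$. With $\Pi$ acting in $x$, it follows that

$$|\Pi g_0(y\mid x)|\le Le^LZ\varphi(y),\qquad Z=\int_0^1\|\Pi1\{f>a\}\|_\infty\,da .$$

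The mean of $1\{f(x)>a\}$ does not depend on $x$, so (A.1) gives $EZ\le\Delta_k$. Subtracting $\Pi g_0$ from $g_0$ lowers the moment in (2.1) by

$$r(x)=\int\psi(y-f(x))\,\Pi g_0(y\mid x)\,dy,\qquad\|r\|_\infty\le CZ.$$

*Step 2: find two directions for the repair.* For bounded $b$ with $\int b\varphi=0$, define

$$m_b(a)=\int\psi(y-a)b(y)\varphi(y)\,dy,\qquad 0\le a\le1.$$

This function is continuous, by dominated convergence. Choose a strictly increasing such $b_1$, and write $m_1=m_{b_1}$. Then $m_1(a)$ is the covariance, under $\varphi$, of a nonconstant nondecreasing function and a strictly increasing one. So $m_1$ is bounded away from zero.

We claim that $m_b/m_1$ is nonconstant for some $b$. Suppose not, and put $c(a)=m_1(a)/m_1(0)>0$. Then $m_b(a)=c(a)m_b(0)$ for all $b$, so $\psi(y-a)-c(a)\psi(y)$ is almost everywhere constant in $y$. Translation by $a$ therefore multiplies the nonzero Stieltjes measure $d\psi$ by $c(a)$. If $c(a)\ne1$ for some $a$, iteration makes $\psi$ grow exponentially in one direction, which is excluded. Hence $d\psi$ is translation invariant and $\psi$ is affine, a contradiction.

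Choose $b_2$ as in the claim and write $m_2=m_{b_2}$. Scale $b_2$ so that $|m_2/m_1|\le1$, and put $\kappa(x)=m_2(f(x))/m_1(f(x))$. These variables are independent, identically distributed and nondegenerate. Thus $(u,w)\mapsto E|\kappa(x)u+w|$ is a norm on $\mathbb R^2$, and Lemma 2 applies with some $c_0>0$.

*Step 3: repair the moment.* On the event of Lemma 2, take $r_1=0$ and $r_2=r/m_1(f)$, and call the resulting function $v_2$. Put $v_1=r_2-\kappa v_2$. Then

$$\Pi v_1=\Pi v_2=0,\qquad v_1m_1(f)+v_2m_2(f)=r,\qquad\|v_i\|_\infty\le CZ.$$

Define

$$g(y\mid x)=g_0(y\mid x)-\Pi g_0(y\mid x)+\{v_1(x)b_1(y)+v_2(x)b_2(y)\}\varphi(y).$$

Since $\int\Pi g_0\,dy=\Pi1=0$, we have $\int g\,dy=1$. Also $\Pi g=0$, and

$$\int\psi(y-f(x))g(y\mid x)\,dy=0-r(x)+r(x)=0.$$

Finally, $\varphi(y)\le e^Lg_0(y\mid x)$ gives $|g-g_0|\le C_1Zg_0$. By Markov's inequality, $C_1Z\le\delta$ except with probability $C_1\Delta_k/\delta$. On the two events together, $g$ is a density with properties (a)–(c). $\square$

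This error law satisfies (A2), because $\varphi$ has finite variance. It also satisfies (A1). Indeed, for $0<t\le1$,

$$E\{\psi(\epsilon+t)\mid\boldsymbol X\}\ge\frac12\int\{\psi(u+t)-\psi(u)\}\varphi(u)\,du\ge\frac{te^{-L}}2\int\varphi\,d\psi,$$

and negative $t$ is treated in the same way.

### Proof of Theorem 2

*Step 1: balancing weights.* Let $I(x)$ indicate that the value at $x$ was replaced. Put

$$\kappa=f-\tfrac12,\qquad w_0=\frac\rho6+I\big\{1-2(1-\rho)(f_0-\tfrac12)\kappa\big\}.$$

Then $\rho/6\le w_0\le5/3$. Given $I(x)=1$, the variable $\kappa(x)$ is uniform on $[-1/2,1/2]$. It follows that $Ew_0(x)=7\rho/6$ and $E\{w_0(x)\kappa(x)\}=0$ for every $x$. It also follows that

$$E|\kappa(x)u+w|\ge\rho\max(|u|/4,|w|)\ge\frac\rho5(|u|+|w|).$$

By (A.1), except with probability $C\Delta_k/\rho^2$, both $r_1=\Pi w_0$ and $r_2=\Pi(w_0\kappa)$ have supremum norm at most $\rho^2/120$. Except with further probability $20\Delta_k/\rho$, Lemma 2 then gives $v$ with $\|v\|_\infty\le\rho/12$. The function $w=w_0-v$ satisfies

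$$\rho/12\le w\le2,\qquad\Pi w=\Pi(wf)=0.$$

*Step 2: the error law.* Let $\psi_-<0<\psi_+$ be the extreme values of $\psi$, and let $J=[-K-1,K+2]$. On $[-1,2]$, the function $m(a)=|J|^{-1}\int_J\psi(y-a)\,dy$ is affine with slope $-(\psi_+-\psi_-)/|J|$.

Given $\boldsymbol X_S=x$, let $Y$ be uniform on $J$ with probability $c_1w(x)$. Let it be uniform on the adjacent unit interval to the right or to the left of $J$ with probability $w_+(x)$ or $w_-(x)$, where

$$w_++w_-=1-c_1w,\qquad\psi_+w_++\psi_-w_-=-c_1w\,m(f).$$

The solutions are positive when $c_1=0$. They remain positive for a small $c_1>0$ depending only on $\psi$. They are linear combinations of $1$, $w$ and $wf$, so $\Pi w_\pm=0$. Hence the active predictors are hidden to order $k$, and the density is at most $1$. For $|t|\le1$,

$$E\{\psi(\epsilon+t)\mid\boldsymbol X_S=x\}=c_1w(x)\,t\,(\psi_+-\psi_-)/|J|.$$

This gives (2.1) and (A1). Condition (A2) holds because $\psi$ is bounded. $\square$

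## C. Proof of Theorem 3

Let $h(x)=E(V\mid\boldsymbol X_S=x)$, so that $h=\sum_{\operatorname{supp}(a)\subseteq S}\theta_a\bar\chi_a$. Fix $j\in S$. For $l=0,1$, let $h_l$ and $f_l$ be the restrictions of $h$ and $f$ to $x_j=l$. Put $g=h_1-h_0$, a function on $\mathbb Z_q^{s-1}$.

A Fourier coefficient of $g$ of order $m$ is a combination of $q-1$ coefficients $\theta_a$ with $a_j\ne0$ and $|a|=m+1$. The weights have modulus at most $2$. So one of these $\theta_a$ has modulus at least $1/(2q)$ times that of the coefficient of $g$.

(a) Here $h=b(f-1/2)$. The mean $\bar g$ of $g$ is $bq/N$ times a sum of $2N/q$ independent uniform variables on $[-1/2,1/2]$. A sum of $m$ such variables has density at most $\sqrt{2/m}$ (Ball, 1986). Therefore $P(|\bar g|\le bt)\le2t\sqrt{N/q}$. Take $t=\delta\sqrt{q/N}/(2s)$, and apply a union bound over $j$.

(b) Let $\sigma=1$ where $f_1>3/4$ and $f_0<1/4$. Let $\sigma=-1$ where $f_0>3/4$ and $f_1<1/4$, and let $\sigma=0$ elsewhere. The values of $\sigma$ are independent, with $E\sigma=0$ and $E|\sigma|=1/8$. By monotonicity of $\psi$ and (A1), $h$ has the sign of $f-1/2$, and $|h|\ge\gamma|f-1/2|$. Hence

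$$\sigma g=|\sigma g|\ge\gamma|\sigma|/2.$$

Let $\mathcal H$ consist of the orders at least $k$ on $\mathbb Z_q^{s-1}$, with projection $\Pi$. We apply Lemma 1 with $\Delta=\Delta_k'$, together with Markov's and Chebyshev's inequalities. Except with probability $64\Delta_k'+32q/N$,

$$\|\sigma U\|_1\ge\frac{\|U\|_1}{16}\ \text{ for all }U\in\mathcal H,\qquad\|\Pi\sigma\|_\infty\le\frac1{32},\qquad\|\sigma\|_1\ge\frac1{16}.$$

This event depends only on $f$. On it, write $g=U+R$ with $U=\Pi g$. Then

$$\|\sigma g\|_1=\langle\sigma,g\rangle\le\frac{\|U\|_1}{32}+\|R\|_1\le\frac{\|\sigma U\|_1}2+\|R\|_1\le\frac{\|\sigma g\|_1}2+\frac32\|R\|_1 .$$

So $\|R\|_2\ge\|R\|_1\ge\|\sigma g\|_1/3\ge\gamma/96$. By Parseval's identity, some coefficient of $g$ of order below $k$ has modulus at least $\gamma\sqrt{q/N}/96$. Divide by $2q$, and apply a union bound over $j$. $\square$

## D. Proofs of Propositions 1 and 2 and Theorem 4

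### Proof of Proposition 1

Every accepted $a$ has $|\theta_a|\ge\eta/4$. By Bessel's inequality there are at most $16M^2/\eta^2$ of them, so $|\hat S|\le d$. If $\hat S\cap S\ne S$, then (A3) with $T=\hat S\cap S$ gives an $a$ that would have enlarged the final set. Hence $S\subseteq\hat S$.

The support of an examined $a$ is the union of at most $s$ elements of $\hat S$ and a nonempty set of at most $k$ indices. This gives the count.

There are at most $(pq)^s$ vectors $a$ with $|a|\le s$. Split the sample into a number of blocks that is a large constant times $s\log(pq)$. Take the medians of the block means of the real and imaginary parts of $V\chi_a$. Chebyshev's inequality within blocks, Hoeffding's inequality across blocks and a union bound give the last claim. $\square$

The algorithm can also be run with queries. Replacing $V$ by $V1(|V|\le B)$, with $B=16M^2/\eta$, changes each $\theta_a$ by at most $\eta/16$. Two queries of tolerance $\eta/(16B)$ then estimate $\theta_a$ within $\eta/4$.

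### Proof of Proposition 2

Let $P_S$ be the joint law of $(\boldsymbol X,Y)$, and let $P_0$ be the product of its two marginals. The law $P_0$ does not depend on $S$. The likelihood ratio is $L_S=N\,P_S(\boldsymbol X_S=x_S\mid Y=y)\le N$, so $E_0L_S^2\le N$. Since the predictors are hidden to order $k$, the expansion of $L_S-1$ in $x$ contains only characters with $\operatorname{supp}(a)\subseteq S$ and $|a|>k$.

Write a query as $\phi=\sum_a\phi_a(y)\chi_a(x)$. By the Cauchy–Schwarz inequality,

$$(E_S\phi-E_0\phi)^2\le N\sum_{\operatorname{supp}(a)\subseteq S,\ |a|>k}E_0|\phi_a(Y)|^2 .$$

A fixed set of more than $k$ indices lies in $S$ with probability at most $(s/p)^{k+1}$. Also $\sum_aE_0|\phi_a|^2\le1$. Hence $E_0\phi$ is an admissible answer, except with probability $N\zeta^{-2}(s/p)^{k+1}$ over $S$.

Answer $E_0\phi$ whenever this is admissible. Fix the procedure's randomness, and consider its run on the answers $E_0\phi$. The queries and output of that run do not depend on $S$. The actual run differs from it with probability at most $QN\zeta^{-2}(s/p)^{k+1}$. Its output meets $S$ with probability at most $sd/p$. $\square$

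### Proof of Theorem 4

By Proposition 2, if one admissible error law depending only on $\boldsymbol X_S$ hides the active predictors to order $k$, then $\mathrm{ex}_\psi(f)\ge k+1$. By Proposition 1, the conclusion of Theorem 3 gives $\mathrm{ex}_\psi(f)\le k$.

For (a), the lower bound follows by taking $k=0$ and a shifted logistic error. The upper bound follows from Theorem 3(a) as $\delta\downarrow0$.

For (b), put

$$k_-=\lfloor(1-1/q)s-2\sqrt{s\log s}\rfloor,\qquad k_+=\lceil(1-1/q)s+2\sqrt{s\log s}\rceil .$$

Hoeffding's inequality gives $\alpha_{k_-}\le s^{-8}$ and $\beta_{k_+}\le s^{-8}$. Apply Theorem 1 with $k_-$ and $\delta=1/s$, and Theorem 3(b) with $k_+$.

For (c), note that $\alpha_{s-1}\le s/q$, $\beta_s=0$ and $q/N\le1/q$. Apply Theorem 1 with $k=s-1$ and $\delta=1/2$, and Theorem 3(b) with $k=s$. $\square$

## E. Proof of Theorem 5

Let $k$ be the right side of the formula. It is finite, because $f$ depends on every coordinate. We identify $S$ with $\{1,\dots,s\}$.

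*Upper bound.* Given $T\subsetneq S$, choose $z$ and a nonzero mean-zero $U$ of degree at most $k$ with $f_{T,z}U\ge0$. Let $h_z$ be the restriction of $E(Y\mid\boldsymbol X_S)$ to $x_T=z$. By (3.1), $\langle h_z,U\rangle\ge\gamma\|U\|_1$. Each Fourier coefficient of $U$ has modulus at most $\|U\|_1$. So $h_z$ has a coefficient of order between $1$ and $k$ with modulus at least $\gamma2^{|T|-s}$. That coefficient is a signed sum of $2^{|T|}$ coefficients $\theta_a$, all with the same support outside $T$. Thus (A3) holds with $\eta=\gamma/N$, and Proposition 1 applies.

*Lower bound.* We use Stiemke's alternative. For a subspace $\mathcal H$ of functions on a finite set and a sign function $g$, either some nonzero $U\in\mathcal H$ has $gU\ge0$, or some $h\perp\mathcal H$ has $gh>0$ everywhere.

Let $T$ attain the maximum. For every $z$, the alternative gives a function $h_z$ with $f_{T,z}h_z>0$ that is orthogonal to the orders $1,\dots,k-1$. Scale these functions into $[-1,1]$, and use them to define $E(Y\mid\boldsymbol X)$. Then (3.1) holds for some $\gamma>0$ that does not depend on $p$. Moreover, $(Y,\boldsymbol X_T)$ is independent of any $k-1$ other predictors. Fix the positions of $T$, and apply Proposition 2 to the remaining predictors, with $(Y,\boldsymbol X_T)$ as the response. $\square$

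## F. Proof of Theorem 6

We use two published results.

**Lemma 3** (Winder, 1966). *Let $v_1,\dots,v_N$ be nonzero real vectors. The number of sign patterns $(\operatorname{sign}\langle u,v_i\rangle)_{i\le N}$ with no zero entry, as $u$ varies, is*

$$\sum_{A\subseteq\{1,\dots,N\}}(-1)^{|A|-\operatorname{rank}\{v_i:\,i\in A\}} .$$

**Lemma 4** (Bourgain and Kalai, 1997, in the form used by Kudekar et al., 2017, for block decoding). *There is an absolute $c>0$ such that the following holds for all large $s$. Consider an increasing family of subsets of $\mathbb F_2^s\setminus\{0\}$ that is invariant under $GL(s,\mathbb F_2)$. Let $H(t)$ be its probability when points are included independently with probability $t$. Then*

$$H'(t)\ge c\,s\log s\;H(t)\{1-H(t)\},\qquad 1/4\le t\le3/4.$$

Put $k=\lceil s/2\rceil$, and identify the cube with $\mathbb F_2^s$. Let $\mathcal C$ be the Reed–Muller code of polynomials over $\mathbb F_2$ of degree at most $s-k-1$. It is the orthogonal complement of the polynomials of degree at most $k$.

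For a set $A$, let $\mathcal C(A)$ be the space of codewords supported in $A$, and let $B(A)$ be the union of their supports. Then $\dim\mathcal C(A)$ equals $|A|$ minus the rank of the monomials of degree at most $k$ on $A$. The next lemma is a convenient form of the known bounds on supports of subcodes (Wei, 1991).

**Lemma 5.** *If $l\ge0$ and $|B|\le2^{s-l}$, then $\dim\mathcal C(B)\le|B|e^{-l^2/(2s)}$.*

*Proof.* We may assume that $B$ is nonempty. Go through the multilinear monomials in lexicographic order, and keep those that are not combinations of earlier ones on $B$. A multiple of a discarded monomial is also discarded. The kept monomials therefore form a downward closed family $\mathcal F$ of $|B|$ sets of variables. They are linearly independent on $B$, so $\dim\mathcal C(B)\le\#\{F\in\mathcal F:|F|>k\}$.

For $z\ge1$ and $\nu=\log_2(1+z)$, every downward closed family satisfies

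$$\sum_{F\in\mathcal F}z^{|F|}\le|\mathcal F|^{\nu}.$$

To see this, split the family according to one variable, and use induction on the number of variables. The sets without and with that variable number $b_0\ge b_1$. Convexity of $u^\nu$ gives $(b_0+b_1)^\nu-b_0^\nu\ge(2b_1)^\nu-b_1^\nu=zb_1^\nu$, which completes the induction.

Now take $z=e^\lambda$ with $\lambda\ge0$, and use $(1+e^\lambda)/2\le e^{\lambda/2+\lambda^2/8}$. We obtain

$$\frac{\dim\mathcal C(B)}{|B|}\le e^{-\lambda s/2}\Big(\frac{1+e^\lambda}2\Big)^{s-l}\le e^{-\lambda l/2+s\lambda^2/8}.$$

Choose $\lambda=2l/s$. $\square$

### Proof of part (a)

Throughout, $s$ is large. Let $A_t$ contain each point of the cube independently with probability $t$, coupled so as to increase with $t$. Put $b=1/(16\sqrt s)$ and $w=cs\log s$, with $c$ from Lemma 4. The largest binomial probability is at least $1/(2\sqrt s)$. Hence

$$\frac{\dim\mathcal C}{N}=P\{\mathrm{Bin}(s,1/2)\le\lfloor s/2\rfloor-1\}\le\frac12-4b. \tag{F.1}$$

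*Step 1: $B(A_{1/2+2b})$ is small.* Let $H(t)=P\{x\in B(A_t\cup\{x\})\}$. This does not depend on $x$, by translation invariance. For $x=0$ the event is increasing and invariant under $GL(s,\mathbb F_2)$, so Lemma 4 applies.

Adding a new point $x$ to $A$ raises $\dim\mathcal C(A)$ by one if $x\in B(A\cup\{x\})$, and leaves it unchanged otherwise. Therefore $\frac d{dt}E\dim\mathcal C(A_t)=NH(t)$, and $\int_0^1H=\dim\mathcal C/N$.

Put $t_0=1/2+3b$, and suppose that $H(t_0)>1/2$. Lemma 4 gives $1-H(t)\le e^{-w(t-t_0)}$ on $[t_0,3/4]$. By monotonicity, $1-H\le e^{-w/8}$ on $[3/4,1]$. Thus

$$\int_0^1H\ge\frac12-3b-\frac1w-e^{-w/8}>\frac12-4b,$$

which contradicts (F.1). So $H(t_0)\le1/2$, and Lemma 4 gives $H(1/2+2b)\le e^{-wb}$.

We have $E|B(A_t)|=NtH(t)$. By Markov's inequality, except with probability $e^{-wb/2}$,

$$|B(A_{1/2+2b})|\le2^{s-l},\qquad l=\frac{wb}{2\log2}. \tag{F.2}$$

Note that $l$ is a positive constant times $\sqrt s\log s$.

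*Step 2: $A_{1/2+b}$ supports no nonzero codeword.* Condition on a set $A_{1/2+2b}$ that satisfies (F.2). Passing to $A_{1/2+b}$ deletes each point independently with probability at least $b$. We may realize this by deleting points at the times of independent rate-one exponential clocks, run for a time of at least $b$.

Let $A$ be the current set at time $u$, and let $D_u=\dim\mathcal C(A)$. The dimension drops by one at rate $|B(A)|$. We have $\mathcal C(A)=\mathcal C(B(A))$, and $B(A)$ only shrinks. By Lemma 5 the rate is therefore at least $e^{l^2/(2s)}D_u$. It follows that

$$ED_b\le N\exp\{-b\,e^{l^2/(2s)}\}\le e^{-s},$$

because $l^2/(2s)$ is a positive constant times $\log^2s$. So $\mathcal C(A_{1/2+b})=\{0\}$, except with conditional probability $e^{-s}$.

*Step 3: pass to the real field.* Suppose that $\mathcal C(A_{1/2+b})=\{0\}$. The $0/1$ matrix of monomials of degree at most $k$ on this set has rank $|A_{1/2+b}|$ over $\mathbb F_2$. It has an odd minor of that size, so it has the same rank over $\mathbb R$. Over $\mathbb R$, these monomials span the same space as the characters of order at most $k$.

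Put $v_x=(\chi_a(x))_{1\le|a|\le k}$. A linear dependence among the $v_x$ with $x\in A_{1/2+b}$ is a function supported in that set and orthogonal to the orders $1,\dots,k$. If it also has mean zero, it vanishes. So the dependences form a space of dimension at most one.

A nonzero dependence has the same nonzero sum on each of the $2^k$ subcubes obtained by fixing the first $k$ coordinates. Its support thus has at least $2^k$ points, and lies inside $A_{1/2}$ with probability at most $(1-b)^{2^k}$. Altogether, the vectors $\{v_x:x\in A_{1/2}\}$ are linearly independent, except with probability at most

$$\varepsilon_s=e^{-wb/2}+e^{-s}+(1-b)^{2^k}.$$

*Step 4: count sign patterns.* The set $A_{1/2}$ is uniform among all subsets of the cube. Each independent subset contributes $+1$ in Lemma 3, and each other subset contributes at least $-1$. So at least $(1-2\varepsilon_s)2^N$ Boolean functions are signs of mean-zero polynomials of degree at most $k$. Since $wb/\sqrt s\to\infty$, we have $2\varepsilon_s\le e^{-\sqrt s}$ for large $s$. $\square$

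### Proof of part (b)

With probability tending to one, $f$ depends on all coordinates, so Theorem 5 applies.

For the lower bound we use the duality of Aspnes et al. (1994). Let $\chi=x_1\cdots x_s$. The function $f\chi$ is uniform among Boolean functions. By part (a), with high probability $f\chi U>0$ for some $U$ of degree at most $k$. Then $h=\chi U$ satisfies $fh>0$ and is orthogonal to all polynomials of degree below $\lfloor s/2\rfloor$. Any nonzero $W$ with $fW\ge0$ has $\langle h,W\rangle>0$. Hence $\mathrm{ex}(f)\ge\mathrm{wd}(f)\ge\lfloor s/2\rfloor$.

For the upper bound, consider a proper subset $T$ of size $t$. If $s-t\le k$, some restriction $f_{T,z}$ is nonconstant, and it has $\mathrm{wd}(f_{T,z})\le s-t\le k$. If $s-t>k$, the $2^t$ restrictions are independent uniform Boolean functions. By part (a), each has $\mathrm{wd}>k$ with probability at most $r=e^{-\sqrt{s/2}}$. The probability that this happens for all restrictions of some $T$ is at most

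$$\sum_{t\ge0}s^tr^{2^t}\le r\sum_{t\ge0}(sr)^t\longrightarrow0 .$$

Hence $\mathrm{ex}(f)\le\lceil s/2\rceil$ with probability tending to one. $\square$
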